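\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\smallskip}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{One Check for Prior-Data Conflict Gives Robustness to Every Prior in Models With Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether the absence of prior-data conflict implies robustness to the prior is considered for models with $n$ units, each having its own parameter. The prior is arbitrary. The inferences are data-dependent averages over the units, such as the proportion of credible regions that cover their parameters. It is proved that there is one alternative prior with the following property. Whatever the true parameter, it is unlikely both that the Bayes factor for this alternative is moderate and that the posterior misjudges one of $N$ given averages. The probability is $O(\log(nN)/\sqrt{n})$. So one check can protect $e^{o(\sqrt{n})}$ inferences, and this threshold is exact in every nontrivial model considered. For compact families of positive densities, continuous in the parameter, such protection is possible if and only if mixtures are identifiable.
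\end{abstract}

\section{Introduction}

A prior is checked against the data in the hope that, when it passes, the inferences can be trusted even though the prior is not correct. This hope is part of the approach of Box (1980) and of the checks for prior-data conflict of Evans and Moshonov (2006). Al-Labadi and Evans (2015) stated it as a principle: inferences are robust to the prior when there is no conflict. In this paper a form of that principle is proved for every prior, and for changes to the prior of any size, in models with many parameters. The limits of the principle are also determined.

The ingredients are a family $\{f_{t}:t\in\Theta\}$ of densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal{X}$, a parameter $\theta=(\theta_{1},\ldots,\theta_{n})\in\Theta^{n}$ and a proper prior $\Pi$ on $\Theta^{n}$. Under $P_{\theta}$ the data $X=(X_{1},\ldots,X_{n})$ have density $f_{\theta}(x)=\prod_{i}f_{\theta_{i}}(x_{i})$. No independence, exchangeability or smoothness is required of $\Pi$. It may be hierarchical, spatial or sparse, or be induced by a prior on a regression function. The prior predictive measure is $M$, with density $m(x)=\int f_{\theta}(x)\,\Pi(d\theta)$. For another prior $Q$ these are written $M_{Q}$ and $m_{Q}$.

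Al-Labadi and Evans (2015) showed that the sensitivity of relative belief inferences in the direction $Q$ is governed by the Bayes factor $m_{Q}(x)/m(x)$. For any posterior probability, the derivative along $(1-w)\Pi+wQ$ at $w=0$ is
\begin{equation}
\frac{m_{Q}(x)}{m(x)}\left\{Q(\cdot\,|\,x)-\Pi(\cdot\,|\,x)\right\}. \label{gateaux}
\end{equation}
In examples with one or two parameters they found $\sup_{Q}m_{Q}(x)/m(x)$ to be modest without conflict and very large with it. This supremum cannot serve when there are many parameters. For the $N(t,1)$ family and the $N(0,\sigma^{2}I_{n})$ prior it is at least $(1+\sigma^{2})^{n/2}$ for every $x$. Nott et al.\ (2021) considered the Bayes factor for a fixed $Q$ as a check for conflict. It is shown here that one suitably chosen direction is enough to guard against all the others.

Earlier guarantees depend on the form of the prior or of the procedure. Credible sets can fail to cover in high dimensions (Freedman, 1999), and positive results such as those of Szab\'{o}, van der Vaart and van Zanten (2015) concern particular priors and restricted true values. Armstrong, Koles\'{a}r and Plagborg-M\o ller (2022) obtain average coverage for intervals centered at linear shrinkage estimates. Robins and van der Vaart (2006) assess the error of an estimate by splitting the sample, and Bellec and Zhang (2021) do so through its derivatives. The calibration theorem of Dawid (1982) holds for every prior but concerns sequential forecasts of observables. The work closest in method is that of Ordentlich (2013) on denoising. He showed that selection based on the usual estimate of loss fails for some procedures and that, for binary symmetric noise, a slight randomization of the data repairs this. A similar randomization is used here in the proofs, although the inferences are based on the unaltered data.

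Section 2 describes the inferences and states the main result. In Section 3 it is shown that their posterior distributions concentrate under every prior. Concentration of this kind is known after adding a random amount of side information and averaging over that amount, see Montanari (2008), Coja-Oghlan et al.\ (2018) and Barbier (2019). Here it is obtained for the posterior itself. Section 4 constructs the check and also shows that the second factor in (\ref{gateaux}) is typically small, for the marginal posteriors, when the first is moderate. Section 5 establishes the optimality of the bound and the need for the assumptions.

\section{Averaged Inferences}

One of the following two conditions is assumed unless otherwise stated.\smallskip

\noindent\textbf{(A)} $\Theta$ is a compact metric space, $f_{t}(x)$ is positive and continuous in $t$ for each $x$, and mixtures are identifiable. The last requirement means that distinct probability measures $G$ on $\Theta$ give distinct distributions $\int f_{t}\,G(dt)$.\smallskip

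\noindent\textbf{(B)} $\Theta=\mathcal{X}=\mathbb{R}^{d}$ and $f_{t}(x)=f(x-t)$, where $f$ is a positive density whose Fourier transform has no zeros, and $\int(f\ast\varphi)^{2}/f<\infty$ for some normal density $\varphi$.\smallskip

Condition (A) holds for the Poisson family with means in a compact subset of $(0,\infty)$, and for any finite set of linearly independent positive densities. Condition (B) holds for normal, Laplace, logistic and Student errors.

Let $\mathcal{L}$ be the set of 1-Lipschitz functions from $\Theta$ to $[0,1]$. A \emph{summary} is a function
\[
T(\theta,x)=\frac{1}{n}\sum_{i=1}^{n}\ell_{i}(\theta_{i},x),
\]
where each $\ell_{i}$ is measurable and $\ell_{i}(\cdot,x)\in\mathcal{L}$ for all $x$. The dependence on the full data $x$ is unrestricted, and other Lipschitz constants are handled by rescaling. The value reported for $T$ is its posterior expectation $T^{\Pi}(x)=\int T(\theta,x)\,\Pi(d\theta\,|\,x)$.\smallskip

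\noindent\textbf{Example 1.} \textit{Accuracy of estimates and regions.}

For any estimates $\hat{\theta}_{i}(x)$, the choice $\ell_{i}=\min\{1,\dist(\theta_{i},\hat{\theta}_{i}(x))\}$ makes $T$ their realized average loss. Next let $C_{i}(x)$ be a $\gamma$-credible region for $\theta_{i}$, for instance a relative belief region. For $r>0$ take $\ell_{i}=(1-\dist(\theta_{i},C_{i}(x))/r)_{+}$, so that $T^{\Pi}\geq\gamma$. Whenever $|T-T^{\Pi}|\leq\epsilon$, a proportion at least $\gamma-\epsilon$ of the true values lie within $r$ of their regions. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Misleading evidence.}

Let $\Theta$ be finite, with the discrete metric, and let $H\subset\Theta$. Let $A(x)$ be any selection of units, such as those for which the relative belief ratio $\Pi(\theta_{i}\in H\,|\,x)/\Pi(\theta_{i}\in H)$ is less than 1. With $\ell_{i}=1\{i\in A(x),\theta_{i}\in H\}$, the number of true hypotheses selected is $nT$, and $nT^{\Pi}$ is the posterior assessment of that number. $\blacksquare$\smallskip

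Throughout, $n\geq2$, $N\geq1$ and
\[
\Delta=\frac{\log(nN)}{\sqrt{n}}.
\]
For summaries $T_{1},\ldots,T_{N}$ the largest error in the report is
\[
\mathrm{err}(\theta,x)=\max_{l\leq N}|T_{l}(\theta,x)-T_{l}^{\Pi}(x)|.
\]
The main result is the following.

\begin{theorem}
\label{main}For each $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$ and the family $\{f_{t}\}$, such that the following hold for all $n$ and $N$, all summaries $T_{1},\ldots,T_{N}$ and all priors $\Pi$.\newline
(i) There is a set $F\subset\mathcal{X}^{n}$ with $M(F)\leq C\Delta$ and
\[
\sup_{\theta\in\Theta^{n}}P_{\theta}\left(X\notin F,\ \mathrm{err}(\theta,X)>\epsilon\right)\leq C\Delta.
\]
(ii) There is a prior $Q^{\ast}$ such that, for every $K\geq1$,
\begin{equation}
\sup_{\theta\in\Theta^{n}}P_{\theta}\left(\frac{m_{Q^{\ast}}(X)}{m(X)}\leq K,\ \mathrm{err}(\theta,X)>\epsilon\right)\leq CK\Delta. \label{mainbound}
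\end{equation}
\end{theorem}

In (i) a conflict is declared when $x\in F$. Part (ii) gives a check of the customary form, based on the tail probability
\begin{equation}
M\left(m_{Q^{\ast}}(X)/m(X)\geq m_{Q^{\ast}}(x)/m(x)\right). \label{tail}
\end{equation}
This depends on the data only through a minimal sufficient statistic. If (\ref{tail}) is at least $\alpha$, then Markov's inequality gives $m_{Q^{\ast}}(x)/m(x)\leq1/\alpha$, so (\ref{mainbound}) applies with $K=1/\alpha$.

Robustness to the prior is an immediate consequence. For any prior $Q$ we have $\max_{l}|T_{l}^{Q}(x)-T_{l}^{\Pi}(x)|\leq\epsilon+Q(\mathrm{err}>\epsilon\,|\,x)$. Integrating (\ref{mainbound}) with respect to $Q$ and using Markov's inequality gives
\begin{equation}
\sup_{Q}M_{Q}\left(\frac{m_{Q^{\ast}}}{m}\leq K,\ \max_{l}|T_{l}^{Q}-T_{l}^{\Pi}|>2\epsilon\right)\leq\frac{CK\Delta}{\epsilon}. \label{robust}
\end{equation}
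So, when $\Delta$ is small, a person holding any prior at all is nearly certain that either the check will reject $\Pi$ or the report based on $\Pi$ will agree with their own. Note that $Q$ in (\ref{robust}) does not depend on the data. Some such restriction is unavoidable, since a point mass chosen after seeing $x$ can produce any value in the range of $T(\cdot,x)$.

\section{Posterior Concentration Under an Arbitrary Prior}

The argument of this section is as follows. If far fewer than $\sqrt{n}$ observations are replaced at random by artificial ones, then the distribution of the data barely changes. The Bayes estimate computed from the altered data therefore has almost the optimal risk. The removed observations can reveal an error in a summary, and any error revealed can be used to improve that estimate. Since there is almost no room for improvement, errors must be rare.

The replacement for an observation $z$ is drawn from a density $k(z,\cdot)$. Under (A) take $k(z,y)=g(y)$, where $g$ is the density proportional to $\min_{t}f_{t}$. Under (B) take $k(z,y)=\varphi(y-z)$. With $q_{t}(y)=\int k(z,y)f_{t}(z)\,\mu(dz)$, in both cases
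\[
\kappa=\sup_{t}\int q_{t}^{2}/f_{t}\,d\mu<\infty.
\]
Call a measurable function $\psi:\Theta\times\mathcal{X}\rightarrow[0,1]$ \emph{recoverable} if, for each $\zeta>0$, there is a bounded measurable $u$ such that
\begin{equation}
\sup_{t}\int\left\vert\int u(z,y)k(z,y)f_{t}(z)\,\mu(dz)-\psi(t,y)f_{t}(y)\right\vert\mu(dy)\leq\zeta. \label{recover}
\end{equation}
The next lemma is the only place where identifiability enters the proof of Theorem \ref{main}. It is proved in the Appendix.

\begin{lemma}
\label{net}For each $\epsilon\in(0,1)$ there are recoverable functions $\psi_{1},\ldots,\psi_{J}$ and a measurable $\psi_{0}:\Theta\times\mathcal{X}\rightarrow[0,2]$ such that (i) $\int\psi_{0}(t,y)f_{t}(y)\,\mu(dy)\leq\epsilon/4$ for all $t$, and (ii) for each $\ell\in\mathcal{L}$ and $y\in\mathcal{X}$ there is a $j$, which can be chosen measurably, with $|\ell(t)-\psi_{j}(t,y)|\leq\psi_{0}(t,y)$ for all $t$.
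\end{lemma}

Fix a recoverable $\psi$ and $\eta\in(0,1)$. Until Proposition \ref{estimate}, $C$ denotes a constant depending only on $\psi$, $\eta$ and the family, whose value may change from line to line. On $\mathbb{R}^{n}$ use the inner product $\langle v,v^{\prime}\rangle=n^{-1}\sum_{i}v_{i}v_{i}^{\prime}$ and its norm $\Vert\cdot\Vert$. Put $\Psi(\theta,x)=(\psi(\theta_{i},x_{i}))_{i\leq n}$, and let $c_{1},\ldots,c_{N}:\mathcal{X}^{n}\rightarrow[-1,1]^{n}$ be arbitrary measurable functions.

Let $\zeta=\eta/4$, choose $u$ satisfying (\ref{recover}), choose $b\geq1$ with $|u|\leq b$, and set
\[
p=\frac{6b^{2}\log(nN)}{\zeta^{2}n}.
\]
We may suppose that $p\leq\zeta/2$. Otherwise $\Delta$ is bounded below, and any probability is at most $C\Delta$ for a suitable $C$. Let $I_{1},\ldots,I_{n}$ be independent Bernoulli$(p)$ variables, independent of $(\theta,X)$. Independently for each $i$, put $Y_{i}=X_{i}$ if $I_{i}=0$ and draw $Y_{i}$ from $k(X_{i},\cdot)$ if $I_{i}=1$. Finally put
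\[
U_{i}=I_{i}\,u(X_{i},Y_{i})/p.
\]
Note that $(I,Y,U)$ is generated from $X$ without knowledge of $\theta$.

\begin{lemma}
\label{holdout}For every $\theta$, (i) the expectations under $P_{\theta}$ of $h(X)$ and $h(Y)$ differ by at most $\tau=p\sqrt{n\kappa}$ for each measurable $h$ with values in $[0,1]$, and (ii) the event
\[
\mathcal{A}=\left\{\max_{l}|\langle c_{l}(Y),U-\Psi(\theta,Y)\rangle|\leq\eta\right\}
\]
satisfies $P_{\theta}(\mathcal{A}^{c})\leq C/n$.
\end{lemma}

\begin{proof}
(i) The $Y_{i}$ are independent with densities $\tilde{f}_{i}=(1-p)f_{\theta_{i}}+pq_{\theta_{i}}$. The Kullback-Leibler divergence of $\tilde{f}_{i}$ from $f_{\theta_{i}}$ is at most $\int(\tilde{f}_{i}-f_{\theta_{i}})^{2}/f_{\theta_{i}}\,d\mu\leq p^{2}\kappa$. Sum over $i$ and apply Pinsker's inequality.

(ii) Put $R_{i}=q_{\theta_{i}}(Y_{i})/\tilde{f}_{i}(Y_{i})$, so that $P_{\theta}(I_{i}=1\,|\,Y)=pR_{i}$. Given $Y$, the $U_{i}$ are independent, with $|U_{i}|\leq b/p$, $E_{\theta}(U_{i}^{2}\,|\,Y)\leq b^{2}R_{i}/p$ and means
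\[
V_{i}=\frac{1}{\tilde{f}_{i}(Y_{i})}\int u(z,Y_{i})k(z,Y_{i})f_{\theta_{i}}(z)\,\mu(dz).
\]
Now $E_{\theta}R_{i}=1$, $E_{\theta}R_{i}^{2}\leq2\kappa$ and $|V_{i}|\leq bR_{i}$. Also, by (\ref{recover}),
\[
E_{\theta}|V_{i}-\psi(\theta_{i},Y_{i})|\leq\zeta+\int|\tilde{f}_{i}-f_{\theta_{i}}|\,d\mu\leq\zeta+2p\leq2\zeta.
\]
So by Chebyshev's inequality, except with probability $C/n$,
\begin{equation}
\frac{1}{n}\sum_{i}R_{i}\leq2\quad\text{and}\quad\frac{1}{n}\sum_{i}|V_{i}-\psi(\theta_{i},Y_{i})|\leq3\zeta. \label{good}
\end{equation}
Condition on a value of $Y$ satisfying (\ref{good}). The vectors $c_{l}(Y)$ are then fixed, and Bernstein's inequality gives
\begin{align*}
P_{\theta}\left(|\langle c_{l}(Y),U-V\rangle|>\zeta\,|\,Y\right)&\leq2\exp\left\{-\frac{n^{2}\zeta^{2}/2}{2nb^{2}/p+2bn\zeta/(3p)}\right\}\\
&\leq2\exp\left\{-\frac{np\zeta^{2}}{6b^{2}}\right\}=\frac{2}{nN}.
\end{align*}
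A union bound over $l$ and the second inequality in (\ref{good}) complete the proof.
\end{proof}

For a prior $\Pi$, let $P$ and $E$ refer to the joint distribution in which $\theta\sim\Pi$. Let $a(x)\in[0,1]^{n}$ be the posterior expectation of $\Psi(\theta,x)$ given $X=x$, and put
\[
e_{l}(\theta,x)=\langle c_{l}(x),\Psi(\theta,x)-a(x)\rangle,\qquad\hat{e}_{l}=\langle c_{l}(Y),U-a(Y)\rangle.
\]
Here $a(Y)$ is computed as though $Y$ were the data. On $\mathcal{A}$ we have $|\hat{e}_{l}-e_{l}(\theta,Y)|\leq\eta$ for all $l$.

\begin{proposition}
\label{concentrate}For every prior $\Pi$, each of the quantities
\[
P\left(\max_{l}|e_{l}(\theta,Y)|>3\eta\right),\quad P\left(\max_{l}|e_{l}(\theta,X)|>3\eta\right),\quad E\Vert a(X)-a(Y)\Vert^{2}
\]
is at most $C\Delta$.
\end{proposition}

\begin{proof}
Let $\rho=E\Vert\Psi(\theta,X)-a(X)\Vert^{2}$ be the Bayes risk. For any bounded randomized estimate $a^{\prime}$ based on $X$,
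\begin{equation}
E\Vert\Psi(\theta,X)-a^{\prime}\Vert^{2}=\rho+E\Vert a(X)-a^{\prime}\Vert^{2}\geq\rho. \label{pythagoras}
\end{equation}
By Lemma \ref{holdout}(i),
\begin{equation}
E\Vert\Psi(\theta,Y)-a(Y)\Vert^{2}\leq\rho+\tau. \label{nearbayes}
\end{equation}
Let $l^{\ast}$ be the first index maximizing $|\hat{e}_{l}|$, let $s$ be the sign of $\hat{e}_{l^{\ast}}$, and define
\[
a^{\prime}=\left\{
\begin{array}[c]{ll}
a(Y)+s\eta\,c_{l^{\ast}}(Y) & \text{if }|\hat{e}_{l^{\ast}}|>2\eta,\\
a(Y) & \text{otherwise.}
\end{array}\right.
\]
In the first case
\begin{equation}
\Vert\Psi(\theta,Y)-a^{\prime}\Vert^{2}-\Vert\Psi(\theta,Y)-a(Y)\Vert^{2}\leq\eta^{2}-2s\eta\,e_{l^{\ast}}(\theta,Y). \label{gain}
\end{equation}
The right side of (\ref{gain}) is never more than 3. On $\mathcal{A}$ it is at most $-\eta^{2}$, because then $se_{l^{\ast}}(\theta,Y)\geq\eta$. Furthermore, the first case must occur on $\mathcal{A}\cap\mathcal{B}$, where $\mathcal{B}=\{\max_{l}|e_{l}(\theta,Y)|>3\eta\}$. Therefore, using (\ref{nearbayes}),
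\[
E\Vert\Psi(\theta,Y)-a^{\prime}\Vert^{2}\leq\rho+\tau-\eta^{2}P(\mathcal{B})+4P(\mathcal{A}^{c}).
\]
The vectors $\Psi(\theta,X)$ and $\Psi(\theta,Y)$ differ only where $I_{i}=1$, and the coordinates of $a^{\prime}$ lie in $[-1,2]$. So replacing $\Psi(\theta,Y)$ by $\Psi(\theta,X)$ increases the left side by at most $4p$. Comparison with (\ref{pythagoras}) gives
\[
\eta^{2}P(\mathcal{B})\leq\tau+4p+4P(\mathcal{A}^{c})\leq C\Delta.
\]
This is the first bound, and the second follows from Lemma \ref{holdout}(i). Taking $a^{\prime}=a(Y)$ in (\ref{pythagoras}) and arguing in the same way gives $E\Vert a(X)-a(Y)\Vert^{2}\leq\tau+p$.
\end{proof}

Since the bound is the same for every prior, the minimax theorem turns it into a statement about every $\theta$. In particular, the realized average loss of any procedure, however unstable, can be estimated from the data that the procedure used.

\begin{proposition}
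\label{estimate}For each $\epsilon\in(0,1)$ there is a $C$, depending only on $\epsilon$ and the family, with the following property. For any summaries $T_{1},\ldots,T_{N}$ there are statistics $\hat{T}_{1},\ldots,\hat{T}_{N}$ with values in $[0,1]$ such that\newline
(i) $P_{\theta}(\max_{l}|\hat{T}_{l}(X)-T_{l}(\theta,X)|>\epsilon)\leq C\Delta$ for every $\theta$,\newline
(ii) $M(\max_{l}|\hat{T}_{l}-T_{l}^{\Pi}|>2\epsilon)\leq C\Delta$ for every prior $\Pi$.
\end{proposition}

\begin{proof}
(i) First consider estimating the $N$ numbers $\langle c_{l}(X),\Psi(\theta,X)\rangle$. Let the action space be $D^{N}$, where $D$ is a finite $\eta$-net of $[-1,1]$. For a randomized rule $\delta$, let $r(\theta,\delta)$ be the probability under $P_{\theta}$ that some coordinate is in error by more than $4\eta$. A randomized rule is a finite collection of nonnegative elements of $L^{\infty}(\mu^{n})$ with sum 1. These rules form a convex set which is compact in the weak$^{\ast}$ topology, and each $r(\theta,\cdot)$ is affine and continuous.

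For any prior, the rule that rounds each $\langle c_{l}(x),a(x)\rangle$ to $D$ has average risk at most $C\Delta$, by Proposition \ref{concentrate}. Apply the minimax theorem (Sion, 1958) to the priors on a finite subset of $\Theta^{n}$. It shows that any finitely many of the closed sets $\{\delta:r(\theta,\delta)\leq C\Delta\}$ have a common point. By compactness some rule belongs to all of them. Now replace each coordinate of this rule by its median given $x$. If a median is in error by more than $4\eta$, then so is the randomized rule with conditional probability at least $1/2$. So the resulting nonrandomized rule has risk at most $2C\Delta$ at every $\theta$.

Next take $\psi_{0},\ldots,\psi_{J}$ from Lemma \ref{net}, and let $\Psi_{j}$ correspond to $\psi_{j}$. Apply part (ii) of that lemma to the $i$-th term of $T_{l}$, with $y=x_{i}$. Let the $i$-th coordinate of $c_{l}^{j}(x)$ be 1 if the index obtained is $j$, and 0 otherwise. Then for all $l$,
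\[
\left\vert T_{l}(\theta,X)-\sum_{j=1}^{J}\langle c_{l}^{j}(X),\Psi_{j}(\theta,X)\rangle\right\vert\leq\frac{1}{n}\sum_{i}\psi_{0}(\theta_{i},X_{i}).
\]
By Chebyshev's inequality the right side exceeds $\epsilon/2$ with probability at most $C/n$. For each $j$ use the rule just constructed, with $\eta=\epsilon/(8J)$. Summing these estimates over $j$ and truncating to $[0,1]$ gives $\hat{T}_{l}$.

(ii) We have $\max_{l}|\hat{T}_{l}(x)-T_{l}^{\Pi}(x)|\leq\epsilon+\Pi(\max_{l}|\hat{T}_{l}-T_{l}|>\epsilon\,|\,x)$. By (i) the last term has expectation at most $C\Delta$ under $M$. Apply Markov's inequality and enlarge $C$.
\end{proof}

\section{Checking for Conflict and Robustness}

The following lemma uses nothing about the model except that its densities are positive. It shows that every check for conflict is essentially a check on the sensitivity in one fixed direction. The construction is a variant of the reverse information projection of Li (1999), see also Gr\"{u}nwald, de Heide and Koolen (2024).

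\begin{lemma}
\label{direction}For any prior $\Pi$, measurable $F\subset\mathcal{X}^{n}$ and $\gamma>0$ there is a prior $Q^{\ast}$ such that, for all $\theta$ and all $K>0$,
\[
P_{\theta}\left(X\in F,\ m_{Q^{\ast}}(X)/m(X)\leq K\right)\leq(1+K)(M(F)+\gamma).
\]
\end{lemma}

\begin{proof}
The priors form a complete metric space under the total variation norm $\Vert\cdot\Vert_{1}$, with diameter at most 2. The functional
\[
\Gamma(Q)=\int_{F}m\log(1+m_{Q}/m)\,d\mu^{n}
\]
takes values in $[0,1]$ and is 1-Lipschitz. The variational principle of Ekeland (1974), for a bounded continuous function on a complete metric space, gives a $Q^{\ast}$ such that $\Gamma(Q)\leq\Gamma(Q^{\ast})+(\gamma/2)\Vert Q-Q^{\ast}\Vert_{1}$ for all $Q$. Take $Q=(1-w)Q^{\ast}+w\delta_{\theta}$, divide the increment of $\Gamma$ by $w$ and let $w\downarrow0$. The difference quotients of the integrand are dominated by $|f_{\theta}-m_{Q^{\ast}}|$, and so
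\[
\int_{F}\frac{m}{m+m_{Q^{\ast}}}f_{\theta}\,d\mu^{n}\leq\int_{F}\frac{m\,m_{Q^{\ast}}}{m+m_{Q^{\ast}}}\,d\mu^{n}+\gamma\leq M(F)+\gamma.
\]
The result follows because $m/(m+m_{Q^{\ast}})\geq1/(1+K)$ wherever $m_{Q^{\ast}}/m\leq K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\hat{T}_{l}$ from Proposition \ref{estimate}, with $\epsilon/3$ in place of $\epsilon$, and put
\[
F=\left\{x:\max_{l}|\hat{T}_{l}(x)-T_{l}^{\Pi}(x)|>2\epsilon/3\right\}.
\]
Then $M(F)\leq C\Delta$. If $X\notin F$ and $\mathrm{err}(\theta,X)>\epsilon$, then $\max_{l}|\hat{T}_{l}-T_{l}|>\epsilon/3$, and this has probability at most $C\Delta$ under every $P_{\theta}$. This proves (i). For (ii) take $Q^{\ast}$ from Lemma \ref{direction} with this $F$ and $\gamma=\Delta$. Splitting the event in (\ref{mainbound}) according to whether $X\in F$ bounds its probability by $C\Delta+(1+K)(C+1)\Delta$.
\end{proof}

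Now consider the second factor in (\ref{gateaux}). Al-Labadi and Evans (2015) standardized it away, since a $Q$ far from $\Pi$ can make it large. For the marginal posteriors it turns out to be controlled by the first factor. Put
\[
d_{Q}(x)=\frac{1}{n}\sum_{i=1}^{n}\sup_{\ell\in\mathcal{L}}\left\vert\int\ell(\theta_{i})\,\Pi(d\theta\,|\,x)-\int\ell(\theta_{i})\,Q(d\theta\,|\,x)\right\vert.
\]
When $\Theta$ is finite, with the discrete metric, this is the average total variation distance between the marginal posteriors.

\begin{proposition}
\label{twopriors}For each $\epsilon\in(0,1)$ there is a $C$, depending only on $\epsilon$ and the family, such that for all priors $\Pi$ and $Q$,
\begin{equation}
\int_{\{d_{Q}>\epsilon\}}\min(m,m_{Q})\,d\mu^{n}\leq\frac{C\log n}{\sqrt{n}}. \label{overlap}
\end{equation}
Consequently $\sup_{\Pi,Q}M\left((m_{Q}/m)\,d_{Q}>\epsilon\right)\rightarrow0$ as $n\rightarrow\infty$.
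\end{proposition}

\begin{proof}
The class $\mathcal{L}$ is closed under $\ell\mapsto1-\ell$ and has a countable subset that is dense for uniform convergence on compact sets. So nearly maximizing functions can be chosen measurably, which gives a summary $T$ with $T^{\Pi}-T^{Q}\geq d_{Q}-\epsilon/2$. Take $\hat{T}$ from Proposition \ref{estimate}, with $N=1$ and $\epsilon/8$ in place of $\epsilon$. If $d_{Q}>\epsilon$, then $|\hat{T}-T^{\Pi}|>\epsilon/4$ or $|\hat{T}-T^{Q}|>\epsilon/4$. Part (ii) of that proposition bounds the probability of the first event under $M$ and of the second under $M_{Q}$. This proves (\ref{overlap}).

For any $K\geq1$ we have $M(m_{Q}/m>K)\leq1/K$. If $m_{Q}/m\leq K$ and $(m_{Q}/m)d_{Q}>\epsilon$, then $d_{Q}>\epsilon/K$ and $m\leq\min(m,m_{Q})/\epsilon$. Apply (\ref{overlap}) with $\epsilon/K$, let $n\rightarrow\infty$ and then let $K\rightarrow\infty$.
\end{proof}

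So two priors, even mutually singular ones, give nearly the same marginal posteriors for most units unless the data strongly favor one of them. Also, when the data come from the prior predictive, the derivative (\ref{gateaux}) averaged over the marginals tends to 0 in probability, uniformly in the prior and the direction.

The checks in Theorem \ref{main} come from existence arguments. For the calibration of posterior expectations there is an explicit randomized check, which needs just one more posterior computation. Fix a recoverable $\psi$. The proof of Lemma \ref{net} shows that this can be any continuous function of $t$ under (A), and any measurable function of $y-t$ under (B), with values in $[0,1]$. Define
\[
\mathrm{cal}(\theta,x)=\sup_{h}\left\vert\frac{1}{n}\sum_{i}h(a_{i}(x))\{\psi(\theta_{i},x_{i})-a_{i}(x)\}\right\vert,
\]
where $h$ ranges over the 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. In Example 2 take $\psi(t,y)=1\{t\in H\}$. A small value of $\mathrm{cal}$ then means that, among the hypotheses with posterior probability near a given value, about that proportion are true, provided there are many of them.

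Let $h_{1},\ldots,h_{N}$ be an $\eta$-net for these functions in the supremum norm, so $N$ depends only on $\eta$, and put $c_{l}(x)=(h_{l}(a_{i}(x)))_{i\leq n}$. Generate $(I,Y,U)$ as in Section 3, with $n$ large enough that $p\leq\zeta/2$. The prior passes the check when
\begin{equation}
\frac{1}{n}\sum_{i}I_{i}\leq\eta,\qquad\Vert a(X)-a(Y)\Vert\leq\eta,\qquad\max_{l}|\hat{e}_{l}|\leq4\eta. \label{explicit}
\end{equation}

\begin{proposition}
There is a $C$, depending only on $\psi$, $\eta$ and the family, such that for every prior (i) the prior probability that (\ref{explicit}) fails is at most $C\log n/\sqrt{n}$, and (ii) for every $\theta$, the probability under $P_{\theta}$ that (\ref{explicit}) holds and $\mathrm{cal}(\theta,X)>9\eta$ is at most $C/n$.
\end{proposition}

\begin{proof}
(i) For the first two inequalities in (\ref{explicit}) use Markov's inequality and Proposition \ref{concentrate}. The third holds on $\mathcal{A}\cap\{\max_{l}|e_{l}(\theta,Y)|\leq3\eta\}$.

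(ii) Suppose that (\ref{explicit}) and $\mathcal{A}$ hold. Then $\max_{l}|e_{l}(\theta,Y)|\leq5\eta$ and so $\mathrm{cal}(\theta,Y)\leq6\eta$. Also $|\mathrm{cal}(\theta,X)-\mathrm{cal}(\theta,Y)|\leq2\Vert a(X)-a(Y)\Vert+n^{-1}\sum_{i}I_{i}\leq3\eta$. The result follows from Lemma \ref{holdout}(ii).
\end{proof}

\section{The Limits of Checking}

By Theorem \ref{main} one check protects $N$ summaries whenever $\log N=o(\sqrt{n})$. It is now shown that this range is exact, and that the order of the bound in Theorem \ref{main}(i) is exact for $N\geq n^{3}$. For any check, with rejection region $F$,
\begin{equation}
M(F)+\sup_{\theta}P_{\theta}(X\notin F,\ \mathrm{err}>\epsilon)\geq P(\mathrm{err}>\epsilon), \label{tradeoff}
\end{equation}
so it suffices to bound the right side from below. The prior used is a random code with rate near the mutual information, as in Polyanskiy, Poor and Verd\'{u} (2010).

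\begin{theorem}
\label{lower}Suppose that $\Theta$ has at least two points. There are $\epsilon_{0},c>0$, depending only on the family, such that for all large $n$ and all $N\geq n^{3}$ there are a prior and $N$ summaries with
\[
P(\mathrm{err}>\epsilon_{0})\geq c\min(1,\Delta).
\]
If $\log N/\sqrt{n}\rightarrow\infty$, then these can be chosen so that $P(\mathrm{err}>\epsilon_{0})\rightarrow1$.
\end{theorem}

\begin{proof}
Since summaries can be repeated, we may suppose that $\log N\leq n^{2/3}$. Fix $t_{0}\neq t_{1}$, and put $\omega=\min\{1,\dist(t_{0},t_{1})\}$ and $\bar{f}=(f_{t_{0}}+f_{t_{1}})/2$. Let $Z=\log(f_{t}(X_{1})/\bar{f}(X_{1}))$, where $t$ is uniform on $\{t_{0},t_{1}\}$ and $X_{1}\sim f_{t}$. The densities are positive, so $Z<\log2$ and $Ee^{-Z}=1$. Hence $Z$ has all moments. The two distributions are distinct, so $\iota=EZ$ lies in $(0,\log2)$. The variance $v$ of $Z$ is positive, since otherwise $Ee^{-Z}=e^{-\iota}<1$. Choose $\beta\in(0,1/2)$ whose binary entropy $H(\beta)$ is less than $\log2-\iota$.

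Let $L=\lceil e^{n\iota}\sqrt{2N}\rceil$, which exceeds $N$ for large $n$. Draw $\theta^{1},\ldots,\theta^{L}$ independently and uniformly from $\{t_{0},t_{1}\}^{n}$, and let $\Pi$ give mass $1/L$ to each. Order these points by decreasing likelihood, breaking ties by index, and let $\theta^{(l)}(x)$ be the $l$-th. For $l\leq N$ put
\[
T_{l}(\theta,x)=\frac{1}{n}\sum_{i}\min\{1,\dist(\theta_{i},\theta_{i}^{(l)}(x))\}.
\]
Probabilities are computed first with the points random. Let $j_{0}$ be the true index and put $\Lambda_{j}=f_{\theta^{j}}(X)/\prod_{i}\bar{f}(X_{i})$. Consider the event
\[
\mathcal{W}=\{nL/N\leq\Lambda_{j_{0}}\leq L/(2n)\}.
\]
Now $\log\Lambda_{j_{0}}$ is a sum of $n$ independent copies of $Z$. The event $\mathcal{W}$ places it in an interval with center $n\iota+o(1)$ and length $\lambda=\log(N/(2n^{2}))$, and $\lambda\geq(\log N)/4$ for large $n$. With $\Phi$ the standard normal distribution function, the Berry-Esseen theorem gives
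\begin{equation}
P(\mathcal{W})\geq2\Phi\left(\frac{\lambda}{2\sqrt{nv}}\right)-1-O(n^{-1/2}). \label{window}
\end{equation}

Each of the following events has probability at most $1/n$ for large $n$.

(a) At least $N$ indices $j\neq j_{0}$ have $\Lambda_{j}\geq nL/N$. For $j\neq j_{0}$ the point $\theta^{j}$ is independent of $X$, so $E\Lambda_{j}=1$ and the expected number of such indices is at most $N/n$.

(b) $\sum_{j}\Lambda_{j}\leq L/n$. This is the event $m(X)\leq n^{-1}\prod_{i}\bar{f}(X_{i})$ and, given the points, $X$ has density $m$.

(c) Some $\theta^{j}$ with $j\neq j_{0}$ differs from $\theta^{j_{0}}$ in at most $\beta n$ coordinates. This has probability at most $L2^{-n}e^{nH(\beta)}$, which is exponentially small.

Suppose that $\mathcal{W}$ occurs and none of (a), (b), (c) does. Then the true value is $\theta^{(l)}(X)$ for some $l\leq N$, so $T_{l}=0$. The posterior probability of $j_{0}$ is $\Lambda_{j_{0}}/\sum_{j}\Lambda_{j}\leq1/2$, and $T_{l}\geq\beta\omega$ at every other point. So $T_{l}^{\Pi}(X)\geq\beta\omega/2$. With $\epsilon_{0}=\beta\omega/3$, it follows that some fixed choice of the points has $P(\mathrm{err}>\epsilon_{0})\geq P(\mathcal{W})-3/n$. Both assertions now follow from (\ref{window}), as $\lambda\rightarrow\infty$ and $\log(nN)\leq(4/3)\log N$.
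\end{proof}

The next two examples show that neither identifiability nor positivity can be omitted from (A), even when $N=1$.\smallskip

\noindent\textbf{Example 3.} \textit{Mixtures that are not identifiable.}

Suppose that $G\neq G^{\prime}$ give the same mixture. This happens for the Bernoulli$(t)$ family as soon as $\Theta$ has three points. Choose $\ell\in\mathcal{L}$ with $|\int\ell\,dG-\int\ell\,dG^{\prime}|=2\epsilon>0$, and put $T=n^{-1}\sum_{i}\ell(\theta_{i})$, $\Pi=G^{n}$ and $Q=(G^{\prime})^{n}$. Then $M_{Q}=M$. So when $\theta\sim Q$, the law of large numbers gives $T^{\Pi}\rightarrow\int\ell\,dG$ and $T\rightarrow\int\ell\,dG^{\prime}$ in probability. Hence the left side of (\ref{tradeoff}) is at least $1-o(1)$ for every check. Therefore, for a compact family of positive densities continuous in $t$, the conclusion of Theorem \ref{main} holds if and only if mixtures are identifiable. $\blacksquare$\smallskip

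\noindent\textbf{Example 4.} \textit{Densities that vanish.}

Let $\Theta=\mathcal{X}$ be the integers modulo 3 and let $f_{t}$ be uniform on $\{t,t+1\}$. These three densities are linearly independent, so mixtures are identifiable. Let $\Pi$ be uniform on a list of $\lceil(3/2)^{n}\rceil$ points drawn independently and uniformly from $\Theta^{n}$. Let $T$ be the proportion of coordinates in which $\theta$ differs from the first point on the list having positive likelihood.

Each false point has positive likelihood with probability $(2/3)^{n}$. So the probability that exactly one of them does so tends to $e^{-1}$. That point is uniform on the $2^{n}$ vectors compatible with $x$, and hence differs from the true value in a proportion of coordinates tending to $1/2$. The two points have equal posterior probability, so $|T-T^{\Pi}|$ is then close to $1/4$. For some fixed list, therefore, $P(\mathrm{err}>1/5)\geq e^{-1}-o(1)$, and by (\ref{tradeoff}) the conclusion of Theorem \ref{main} fails. $\blacksquare$

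\section{Conclusions}

For averages over many units, the absence of prior-data conflict has been shown to imply robustness to the prior. No condition is placed on the prior that is used or on the priors with which it is compared. The Bayes factor $m_{Q}(x)/m(x)$, identified by Al-Labadi and Evans (2015) as a measure of local sensitivity, also controls global robustness. It needs to be evaluated in only one direction, which is determined by the prior and the inferences to be reported. Theorem \ref{lower} shows that the dependence on the inferences cannot be removed, and identifies how many of them one check can protect.

The results take the family $\{f_{t}\}$ to be correct, and they concern averages and not any single $\theta_{i}$. The tolerance $\epsilon$ is fixed. The constant $C$ depends on it through the size of the function $u$ in (\ref{recover}), which can be large when deconvolution is difficult. Finally, while (\ref{explicit}) can be carried out directly, no efficient method for computing $Q^{\ast}$ is given here.

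\section{References}

\noindent Al-Labadi, L. and Evans, M. (2015) Optimal robustness results for some Bayesian procedures and the relationship to prior-data conflict. arXiv:1504.06898.\smallskip

\noindent Armstrong, T. B., Koles\'{a}r, M. and Plagborg-M\o ller, M. (2022) Robust empirical Bayes confidence intervals. Econometrica, 90, 2567-2602.\smallskip

\noindent Barbier, J. (2019) Concentration of the matrix-valued minimum mean-square error in optimal Bayesian inference. arXiv:1907.07103.\smallskip

\noindent Bellec, P. C. and Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics, 49, 1864-1903.\smallskip

\noindent Box, G. E. P. (1980) Sampling and Bayes' inference in scientific modelling and robustness. Journal of the Royal Statistical Society A, 143, 383-430.\smallskip

\noindent Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborov\'{a}, L. (2018) Information-theoretic thresholds from the cavity method. Advances in Mathematics, 333, 694-795.\smallskip

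\noindent Dawid, A. P. (1982) The well-calibrated Bayesian. Journal of the American Statistical Association, 77, 605-610.\smallskip

\noindent Ekeland, I. (1974) On the variational principle. Journal of Mathematical Analysis and Applications, 47, 324-353.\smallskip

\noindent Evans, M. and Moshonov, H. (2006) Checking for prior-data conflict. Bayesian Analysis, 1, 893-914.\smallskip

\noindent Freedman, D. (1999) On the Bernstein-von Mises theorem with infinite-dimensional parameters. Annals of Statistics, 27, 1119-1140.\smallskip

\noindent Gr\"{u}nwald, P., de Heide, R. and Koolen, W. (2024) Safe testing. Journal of the Royal Statistical Society B, 86, 1091-1128.\smallskip

\noindent H\'{e}bert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018) Multicalibration: calibration for the (computationally-identifiable) masses. Proceedings of Machine Learning Research, 80, 1939-1948. (The correction step (\ref{gain}) is of the kind used in this paper.)\smallskip

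\noindent Li, J. Q. (1999) Estimation of Mixture Models. Ph.D. thesis, Yale University.\smallskip

\noindent Montanari, A. (2008) Estimating random variables from random sparse observations. European Transactions on Telecommunications, 19, 385-403.\smallskip

\noindent Nott, D. J., Seah, M., Al-Labadi, L., Evans, M., Ng, H. K. and Englert, B.-G. (2021) Using prior expansions for prior-data conflict checking. Bayesian Analysis, 16, 203-231.\smallskip

\noindent Ordentlich, E. (2013) Denoising as well as the best of any two denoisers. Proceedings of the IEEE International Symposium on Information Theory.\smallskip

\noindent Polyanskiy, Y., Poor, H. V. and Verd\'{u}, S. (2010) Channel coding rate in the finite blocklength regime. IEEE Transactions on Information Theory, 56, 2307-2359.\smallskip

\noindent Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric confidence sets. Annals of Statistics, 34, 229-253.\smallskip

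\noindent Rudin, W. (1991) Functional Analysis, Second Edition. McGraw-Hill, New York.\smallskip

\noindent Sion, M. (1958) On general minimax theorems. Pacific Journal of Mathematics, 8, 171-176.\smallskip

\noindent Szab\'{o}, B., van der Vaart, A. W. and van Zanten, J. H. (2015) Frequentist coverage of adaptive nonparametric Bayesian credible sets. Annals of Statistics, 43, 1391-1428.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{net}}

Suppose first that (A) holds. By the Arzel\`{a}-Ascoli theorem, $\mathcal{L}$ contains a finite $\epsilon/4$-net $\psi_{1},\ldots,\psi_{J}$ in the supremum norm. Take $\psi_{0}=\epsilon/4$, and let $j$ be the first index for which $\psi_{j}$ is within $\epsilon/4$ of $\ell$. It remains to show that every continuous $\psi:\Theta\rightarrow[0,1]$ is recoverable.

By Scheff\'{e}'s lemma $t\mapsto f_{t}$ is continuous into $L^{1}(\mu)$. So the functions $t\mapsto\int vf_{t}\,d\mu$, with $v$ bounded and measurable, form a subspace of $C(\Theta)$. Suppose that a finite signed measure $\nu$ annihilates this subspace. Then $\int f_{t}\,\nu(dt)=0$ almost everywhere. The positive and negative parts of $\nu$ thus have the same mass and the same mixture, and identifiability gives $\nu=0$. By the Hahn-Banach theorem the subspace is dense.

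The map $t\mapsto\psi(t)f_{t}$ is continuous from $\Theta$ into $L^{1}(\mu)$. Since $g>0$, the functions $hg$ with $h$ bounded are dense in $L^{1}(\mu)$. A partition of unity therefore gives finitely many continuous functions $\lambda_{r}$ on $\Theta$ and bounded functions $h_{r}$ on $\mathcal{X}$ such that
\[
\sup_{t}\int\Big\vert\sum_{r}\lambda_{r}(t)h_{r}(y)g(y)-\psi(t)f_{t}(y)\Big\vert\,\mu(dy)\leq\zeta/2.
\]
Approximate each $\lambda_{r}$ uniformly by a function $t\mapsto\int v_{r}f_{t}\,d\mu$. If the approximations are close enough, then $u(z,y)=\sum_{r}v_{r}(z)h_{r}(y)$ satisfies (\ref{recover}).

Now suppose that (B) holds. Choose a closed ball $B$ with $\int_{B^{c}}f\leq\epsilon/8$. Let $\phi_{1},\ldots,\phi_{J}$ be an $\epsilon/8$-net within the 1-Lipschitz functions from $B$ to $[0,1]$, extended by 0 outside $B$. Put
\[
\psi_{j}(t,y)=\phi_{j}(y-t),\qquad\psi_{0}(t,y)=\epsilon/8+1\{y-t\notin B\}.
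\]
Then (i) is clear. For (ii) take the first $j$ such that $\phi_{j}$ is within $\epsilon/8$ of the function $s\mapsto\ell(y-s)$ on $B$.

By Wiener's theorem (Rudin, 1991, Chapter 9), the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^{1}(\mathbb{R}^{d})$. Each translate of $f$ is a limit in $L^{1}$ of convolutions $w\ast f$, with $w$ bounded and compactly supported. So there is such a $w$ with $\int|w\ast f-\phi_{j}f|\leq\zeta$. The function $u(z,y)=w(y-z)/\varphi(y-z)$ is bounded, and
\[
\int u(z,y)k(z,y)f_{t}(z)\,dz=(w\ast f)(y-t).
\]
This gives (\ref{recover}) for $\psi_{j}$ and completes the proof.

\end{document}
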